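# A Sharp Growth Threshold for the Additive Gain in Adaptive Consensus Protocols with Quadratic Leakage and Noncommuting Local Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the additive gain in the robust adaptive consensus protocol of Lv, Li, Duan and Feng can be reduced. That protocol adds $s_i=\xi_i^TQ^{-1}\xi_i$ to an adaptive weight with quadratic leakage, where $\xi_i$ is the local consensus error and $Q$ solves a linear matrix inequality. We replace $s_i$ by $\kappa s_i^\theta$, with $\kappa>0$ and $\theta\ge0$. Each follower chooses its own leakage coefficient, and its own $Q$ from a given set of solutions. The agents are stabilizable and their input matrix $B$ has full column rank. We prove that the errors and weights are uniformly ultimately bounded for all leader-rooted directed graphs, all such choices and all bounded disturbances if and only if $\theta>1/2$ or the matrices $B^TQ^{-1}B$ commute. For $\theta\le1/2$, any two noncommuting designs, however close, lead to escape in finite time without disturbances, for a suitable graph, initial state and small follower-dependent leakage coefficients.

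## 1 Introduction

A consensus protocol is called fully distributed if every agent can design and run it without global information on the communication graph. For linear agents on undirected graphs, this is achieved by adapting the coupling weights [1]. For directed graphs, Li, Wen, Duan and Ren [2] multiplied the adaptive weight by $(1+s_i)^3$, where $s_i$ is a quadratic form in the local consensus error. A related design appears in [3].

Lv, Li, Duan and Feng [4] replaced this factor by the additive term $s_i$. Together with a quadratic leakage in the adaptive law, this gives ultimate boundedness under arbitrary bounded disturbances. The same additive term is used for output feedback in [5], and the recent stochastic design [6] uses gains that grow at least linearly in $s_i$. Stoorvogel, Saberi and Nojavanzadeh [7] need no such term, but their weights never decrease and their agents share one design. To our knowledge, there is no lower bound on the growth of the additive term, and no example showing that it is ever needed.

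In this paper, we find the exact growth exponent for the protocol of [4]. The answer depends on how the design is distributed. The gain matrices come from a linear matrix inequality (LMI) with an open set of solutions, so agents that solve it separately need not obtain the same solution $Q_i$. For stabilizable agents whose input matrix $B$ has full column rank, we prove the following.

First, if the matrices $B^TQ_i^{-1}B$ commute, the additive term can be deleted. This includes the common design of [4]. For arbitrary solutions $Q_i$, any additive function growing faster than $\sqrt{s_i}$ suffices.

Second, and mainly, the exponent $1/2$ cannot be reached. Given two solutions for which these matrices do not commute, and a term $\kappa s_i^\theta$ with $\theta\le1/2$, we construct a network with a solution that escapes to infinity in finite time. The construction selects an unweighted graph and arbitrarily small, follower-dependent leakage coefficients. The power of the leakage matters: for powers in $[1,2)$, the protocol without an additive term is ultimately bounded for all designs.

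Section 2 collects the tools. Section 3 proves the sufficient conditions, and Section 4 constructs the counterexample. Section 5 illustrates the results, and Section 6 concludes.

## 2 Mathematical Preliminaries

The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. We write $\iota=\sqrt{-1}$ and $(x)_+=\max\{x,0\}$. The letter $C$ denotes a positive constant that may change from line to line. For a function $f$ on $\mathbf R$, let
$$[f]=\sup_{0<|\tau-t|\le\pi}\frac{|f(\tau)-f(t)|}{|\tau-t|^{1/2}}.$$
By the Arzelà–Ascoli theorem, a set of $2\pi$-periodic functions with uniformly bounded $\sup|f|$ and $[f]$ is relatively compact in the supremum norm.

The communication graph has nodes $0,\dots,N$. We set $a_{ij}=1$ if node $i$ receives information from node $j\ne i$, in which case $j$ is a neighbor of $i$, and $a_{ij}=0$ otherwise. Node $0$ has no neighbors. The matrix $L_1=[l_{ij}]\in\mathbf R^{N\times N}$ has entries $l_{ii}=\sum_{j=0}^Na_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$.

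**Lemma 1** ([2, 8]). *If the graph has a directed spanning tree rooted at node $0$, then $L_1$ is a nonsingular $M$-matrix. Consequently, the vector $\alpha=L_1^{-T}\mathbf 1$ is positive, and $GL_1+L_1^TG\ge I$ for some $G=\operatorname{diag}(g_1,\dots,g_N)>0$.*

**Lemma 2** (Schauder–Tychonoff, [9]). *A continuous map from a nonempty closed convex subset of a Fréchet space into a compact subset of that set has a fixed point.*

**Lemma 3** ([10]). *Let $\mathcal K$ be a closed group of unitary matrices. Then $\mathfrak k=\{X:e^{tX}\in\mathcal K\text{ for all }t\in\mathbf R\}$ is a real vector space, closed under commutators and under conjugation by $\mathcal K$.*

The last lemma is an instance of the classical Lyapunov–Perron method [11]. We include a proof because we need it without any hyperbolicity assumption.

**Lemma 4.** *Let $f$ be $C^1$, and let $X^*$ be a periodic solution of $X'=f(X)$. Let $f_1(\tau,X)$ be continuous and $O(e^{-b\tau})$ as $\tau\to\infty$, uniformly for bounded $X$, where $b>0$. Then $X'=f(X)+f_1(\tau,X)$ has a solution on some interval $[\tau_0,\infty)$ with $X(\tau)-X^*(\tau)\to0$.*

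**Proof.** Choose $b'\in(0,b)$ such that $Z'=(Df(X^*)+b'I)Z$ has no Floquet multiplier on the unit circle. By Floquet's theorem, this system has a Green's function $\mathcal G(\tau,t)$ that decays exponentially in $|\tau-t|$.

The variable $Z=e^{b'\tau}(X-X^*)$ satisfies the same system with an extra term $f_2(\tau,Z)$, and $f_2\to0$ as $\tau\to\infty$, uniformly for $|Z|\le1$. For large $\tau_0$, the map
$$Z\mapsto\int_{\tau_0}^\infty\mathcal G(\cdot,t)f_2(t,Z(t))\,dt$$
therefore preserves the set of continuous functions on $[\tau_0,\infty)$ with $|Z|\le1$. It is continuous for locally uniform convergence, and its values have uniformly bounded derivatives. Lemma 2 gives a fixed point, which is the required solution. ∎

## 3 Robust Adaptive Protocols with Reduced Additive Gains

We study a leader, indexed by $0$, and $N$ followers, with dynamics
$$\dot x_i=Ax_i+Bu_i+\omega_i,\qquad i=0,\dots,N.\tag{1}$$
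Throughout, $(A,B)$ is stabilizable and $B\in\mathbf R^{n\times p}$ has full column rank.

**Assumption 1.** The graph has a directed spanning tree rooted at the leader.

**Assumption 2.** The disturbances $\omega_i$ and the leader's input $u_0$ are measurable and bounded.

Each follower selects a solution $Q_i>0$ of the LMI
$$AQ+QA^T-2BB^T<0,\tag{2}$$
which is feasible by stabilizability. We call $Q_i$ its design, and define
$$\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j),\quad y_i=B^TQ_i^{-1}\xi_i,\quad s_i=\xi_i^TQ_i^{-1}\xi_i,\quad M_i=B^TQ_i^{-1}B>0.$$
The protocol is
$$\begin{aligned}u_i&=-c_iy_i,\qquad c_i=d_i+\rho(s_i),\\ \dot d_i&=-\varphi_i(d_i-1)^q+|y_i|^2,\end{aligned}\tag{3}$$
where $\varphi_i>0$, $1\le q\le2$ and $d_i(0)\ge1$. It follows that $d_i(t)\ge1$. The additive function $\rho:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $x\mapsto\rho(|x|^2)x$ is locally Lipschitz. The protocol of [4] is the case $q=2$, $\rho(s)=s$, $Q_1=\dots=Q_N$.

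The stacked consensus error $\xi$ satisfies
$$\dot\xi_i=A\xi_i+B\sum_{j=1}^Nl_{ij}u_j+\bar\omega_i,\qquad \bar\omega_i=\sum_{j=1}^Nl_{ij}(\omega_j-Bu_0-\omega_0).\tag{4}$$
We call the closed loop uniformly ultimately bounded (UUB) if all solutions exist for $t\ge0$ and $(\xi,d)$ eventually stays in a fixed ball, uniformly over bounded sets of initial states. The ball may depend on the graph, the parameters and the disturbance bound.

**Theorem 1.** *Under Assumptions 1 and 2, the closed loop (3), (4) is UUB in each of the following cases:*

*(a) $q=2$ and $\rho(s)/\sqrt s\to\infty$ as $s\to\infty$;*

*(b) $M_1,\dots,M_N$ commute pairwise, and $\rho$ is arbitrary, possibly zero;*

*(c) $q<2$ and $\rho\equiv0$.*

**Proof.** Derivatives are taken almost everywhere, and no constant depends on the initial state. By (2), there is $\varepsilon>0$ such that, for all $i$,
$$Q_i^{-1}A+A^TQ_i^{-1}\le2Q_i^{-1}BB^TQ_i^{-1}-2\varepsilon Q_i^{-1}.\tag{5}$$

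*Case (a).* Let
$$V_1=\sum_i\Big[g_i\Big(d_is_i+\int_0^{s_i}\rho\Big)+d_i\Big].$$
From (4) and (5), $\dot s_i\le2|y_i|^2-\varepsilon s_i+C+2y_i^T\sum_jl_{ij}u_j$. Lemma 1 gives $2\sum_{i,j}g_ic_il_{ij}y_i^Tu_j\le-\sum_ic_i^2|y_i|^2$. Hence
$$\dot V_1\le\sum_i\Big[(2g_ic_i+g_is_i+1-c_i^2)|y_i|^2+g_ic_i(C-\varepsilon s_i)-\varphi_i(d_i-1)^2\Big].$$
The growth of $\rho$ implies
$$g_is_i\le\tfrac12c_i^2+C.\tag{6}$$
Thus the first term is positive only when $c_i$, and with it $s_i$ and $|y_i|$, is bounded. That term is therefore at most $C$.

Since $C-\varepsilon s_i/2$ is positive only for bounded $s_i$, the second term is at most $-\frac\varepsilon2g_ic_is_i+Cd_i$. Also $Cd_i-\varphi_i(d_i-1)^2\le-d_i+C$, and $\int_0^s\rho\le s\rho(s)$. We obtain $\dot V_1\le-V_1/C+C$, which proves (a).

*Estimates for (b) and (c).* Put
$$\zeta_i=M_i^{-1}y_i,\qquad\chi_i=\xi_i-B\zeta_i,\qquad\sigma_i=(\chi_i^TQ_i^{-1}\chi_i)^{1/2}.$$
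Since $B^TQ_i^{-1}\chi_i=0$, we have $\frac d{dt}\sigma_i^2=2\chi_i^TQ_i^{-1}(A\chi_i+AB\zeta_i+\bar\omega_i)$. Then (4) and (5) yield
$$\begin{aligned}\dot\sigma_i&\le-\varepsilon\sigma_i+C(|y_i|+1),\\ \dot\zeta_i&=\sum_jl_{ij}u_j+f_i,\qquad|f_i|\le C(|y_i|+\sigma_i+1).\end{aligned}\tag{7}$$
For a constant $D\ge1$, the bounded function $U=\frac12\sum_i(D-d_i)_+^2$ satisfies
$$\dot U\le-\sum_i(D-d_i)_+|y_i|^2+C_D.\tag{8}$$
Only constants written $C_D$ depend on $D$.

*Case (b).* Let $|\cdot|_1$ be the $\ell^1$ norm in a common orthonormal eigenbasis of the $M_i$. In this basis, corresponding coordinates of $\zeta_i$ and $y_i$ have the same sign. As $l_{ij}\le0$ for $j\ne i$,
$$\frac d{dt}|\zeta_i|_1\le-\sum_jl_{ij}c_j|y_j|_1+|f_i|_1.$$
Using $\alpha^TL_1=\mathbf 1^T$, we get
$$\frac d{dt}\sum_i\alpha_i|\zeta_i|_1\le-\sum_id_i|y_i|+C\sum_i(|y_i|+\sigma_i+1).$$
Let $V_2=\sum_i(\alpha_i|\zeta_i|_1+b\sigma_i)+U$. Choosing first $b$ and then $D$ large, we find from (7) and (8) that
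$$\dot V_2\le-\sum_i(|y_i|+\sigma_i)+\sum_i(D-d_i)_+(|y_i|-|y_i|^2)+C_D.$$
The second sum is at most $ND/4$, so $\dot V_2\le-V_2/C+C_D$. Hence $\xi$ is uniformly ultimately bounded, and by (3) so is $d$.

*Case (c).* Let $z=(L_1^{-1}\otimes I)\zeta$ and $\tilde d_i=\max\{d_i,D\}$, and define
$$W=\sum_ig_i\tilde d_i^{-1}z_i^TM_i^{-1}z_i.$$
We have $\dot z=u+(L_1^{-1}\otimes I)f$ and $u_i=-\tilde d_iM_i\zeta_i+(D-d_i)_+y_i$. Also $\frac d{dt}\tilde d_i^{-1}\le\varphi_iD^{q-2}$. Lemma 1 and Young's inequality give
$$\begin{aligned}\dot W&\le-|z|^2+CD^{q-2}|z|^2+\frac CD|z|\Big(|z|+|\sigma|+1+\sum_i(D-d_i)_+|y_i|\Big)\\&\le-\Big(\frac34-CD^{q-2}\Big)|z|^2+\frac CD\Big(|\sigma|^2+1+\sum_i(D-d_i)_+|y_i|^2\Big).\end{aligned}$$
Moreover, $\frac d{dt}|\sigma|^2\le-\varepsilon|\sigma|^2+C(|z|^2+1)$ and $\dot d_i\le-\varphi_i(d_i-2)+C|z|^2$.

Let $V_3=W+b(|\sigma|^2+\sum_id_i)+U$. Choosing first $b$ small and then $D$ large, we obtain $\dot V_3\le-V_3/C+C_D$. A bound on $V_3$ bounds $d$ and $\sigma$, and then $z$. This proves (c). ∎

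**Remark 1.** Case (b) covers a common design, as well as arbitrary designs for single-input agents. It shows that the boundedness in Theorem 2 of [4] does not require the additive function. All three cases use only (2), whereas [4] imposes $AQ+QA^T+\varepsilon Q-2BB^T<0$ with $\varepsilon>1$, which can be infeasible for stabilizable agents. The function $V_1$ is adapted from [2, 4]. Weighting by reciprocal gains, as in $W$, is used for nondecreasing gains in [7].

**Remark 2.** Inequality (6), and hence the proof of (a), also holds for $\rho(s)=\kappa\sqrt s$ if $\kappa^2\ge2\max_ig_i$. This choice uses global information. The next section shows that, for noncommuting designs, no value of $\kappa$ works for all networks.

## 4 Finite Escape under Noncommuting Designs

In this section $q=2$. We fix two solutions $Q,\tilde Q>0$ of (2) such that
$$M=B^TQ^{-1}B\quad\text{and}\quad\tilde M=B^T\tilde Q^{-1}B\quad\text{do not commute.}\tag{9}$$

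**Theorem 2.** *Suppose that $q=2$, that (9) holds, and that*
$$\rho(s)=\kappa\sqrt s+O(s^\theta)\quad\text{as }s\to\infty,\qquad\kappa\ge0,\quad0\le\theta<\tfrac12.\tag{10}$$
*For every $\bar\varphi>0$, there are a graph satisfying Assumption 1, designs $Q_i\in\{Q,\tilde Q\}$ and coefficients $\varphi_i\in(0,\bar\varphi)$ with the following properties.*

*(i) For $u_0=0$ and zero disturbances, some solution escapes at a finite time $t^*$. Along it, $(t^*-t)|\xi(t)|$ and all $(t^*-t)d_i(t)$ stay between two positive constants.*

*(ii) From every initial state, with $u_0=0$, some bounded disturbances that vanish for $t>1$ cause escape in finite time.*

The network will be a loop with two parts. One follower, whose weight oscillates, flattens the peaks of a sinusoid and thereby increases its first harmonic. Long chains of followers with nearly constant weights then remove the higher harmonics and lose almost none of the first. This filtering is where (9) is used.

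We seek a solution that is asymptotically of the form $\xi_i=e^{\mu\tau}B\zeta_i(\tau)$, $d_i=e^{\mu\tau}k_i(\tau)$, where $\mu>0$ and $dt=e^{-\mu\tau}d\tau$. The limiting equations, derived in the proof of Theorem 2, are
$$\zeta_i'+\mu\zeta_i=l_{ii}(u_i-v_i),\qquad u_i=-c_iM_i\zeta_i,\tag{11}$$
$$c_i=k_i+r_i,\qquad k_i'=|M_i\zeta_i|^2-\mu k_i-\varphi_ik_i^2.\tag{12}$$
Here $r_i=\kappa(\zeta_i^TM_i\zeta_i)^{1/2}$ and $v_i=l_{ii}^{-1}\sum_{j=1}^Na_{ij}u_j$. The symbols $\zeta_i,u_i,c_i$ now denote rescaled quantities. We regard $v_i$ as the input of follower $i$ and $u_i$ as its output. Lemmas 5–7 produce a periodic solution of (11), (12).

Put $S=M^{-1}$ and $\tilde S=\tilde M^{-1}$. A *word* is a matrix function of the positive integer $\nu$ that is a finite nonempty product of factors $e^{-\iota\nu tS}$ or $e^{-\iota\nu t\tilde S}$. Each factor has its own *length* $t>0$. A *mixture* is a convex combination of words with rational weights. Mixtures have norm at most one and are closed under multiplication. For a subspace $\mathcal V\subseteq\mathbf R^p$, let $\mathcal V_{\mathbf C}=\mathcal V+\iota\mathcal V$.

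**Lemma 5.** *There are a real unit vector $\mathbf e$ with $S\mathbf e=\lambda\mathbf e$, and a subspace $\mathcal V\ni\mathbf e$ invariant under $S$ and $\tilde S$, with the following property.*

*For each $\beta\in(0,1)$ there is $\varrho>0$ such that, given $\epsilon>0$ and $\nu_0\ge2$, one can find $m$ and words $W_1,\dots,W_m$, parametrized by*
$$\gamma\in\mathbf C,\quad\operatorname{Re}\gamma>0,\quad|\gamma|\le\beta,\qquad z\in\mathcal V_{\mathbf C},\quad|z|\le\varrho,$$
*for which $H=\frac1{m+1}\sum_jW_j$ satisfies*
$$|H(1)\mathbf e-\gamma\mathbf e-z|\le\epsilon,\qquad|H(\nu)|\le\epsilon\quad(2\le\nu\le\nu_0).\tag{13}$$
*Only the lengths depend on $(\gamma,z)$. They are continuous in $(\gamma,z)$ and stay in a compact subset of $(0,\infty)$.*

**Proof.** Let $\Pi_\ell$ be the spectral projection of $S$ for the eigenvalue $\ell$, and set
$$Y_\delta=\sum_{\ell-\ell'=\delta}\Pi_\ell\tilde S\,\Pi_{\ell'},\qquad\text{so that}\quad Y_{-\delta}=Y_\delta^T.$$
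By (9), there is a smallest $\delta_*>0$ with $Y:=Y_{\delta_*}\ne0$. Since $SY-YS=\delta_*Y$, the real symmetric matrix $Z=YY^T-Y^TY$ commutes with $S$. It is nonzero, because $\operatorname{tr}(SZ)=\delta_*\operatorname{tr}(YY^T)>0$. Choose a real unit vector $\mathbf e$ with
$$S\mathbf e=\lambda\mathbf e,\qquad Z\mathbf e=\lambda'\mathbf e,\qquad\lambda'\ne0.$$
Let $\mathcal V$ be the smallest subspace that contains $\mathbf e$ and is invariant under $S$ and $\tilde S$.

*Step 1: removing the higher harmonics.* Let $\mathcal K$ be the closure of the set of block diagonal matrices $(W(1),\dots,W(\nu_0))$, where $W$ ranges over all words. It is a group, since the inverse of a unitary matrix is a limit of its positive powers. Its Lie algebra $\mathfrak k$ contains $X=(\iota\nu S)_\nu$ and $\tilde X=(\iota\nu\tilde S)_\nu$. By Lemma 3, it also contains
$$e^{tX}\tilde Xe^{-tX}=\Big(\iota\nu\sum_\delta e^{\iota\nu\delta t}Y_\delta\Big)_\nu .$$
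Multiply this by $2\cos\delta_*t$ or by $2\sin\delta_*t$, and take the time average over $[0,\infty)$. In block $\nu$, only $Y_{\pm\delta_*/\nu}$ survive. These vanish for $\nu\ge2$ by the minimality of $\delta_*$. Thus $\mathfrak k$ contains
$$(\iota(Y+Y^T),0,\dots,0)\quad\text{and}\quad(Y^T-Y,0,\dots,0),$$
and also their commutator $(2\iota Z,0,\dots,0)$.

Let $X^\circ=X-(\lambda/\lambda')(\iota Z,0,\dots,0)\in\mathfrak k$. The first block of $e^{tX^\circ}$ fixes $\mathbf e$. The other blocks are $e^{\iota\nu tS}$, and their time averages vanish because $S>0$. The time average of $e^{tX^\circ}$ lies in the closed convex hull of $\mathcal K$, in which mixtures are dense. Hence some mixture $F$ satisfies
$$|F(1)\mathbf e-\mathbf e|\le\epsilon/2,\qquad|F(\nu)|\le\epsilon/2\quad(2\le\nu\le\nu_0).$$

*Step 2: adjusting the first harmonic.* For $|x|\le\pi$, the word $E_x(\nu)=\exp(-\iota\nu(2\pi-x)S/\lambda)$ satisfies $E_x(1)\mathbf e=e^{\iota x}\mathbf e$. For $x\in[-1,1]$, the mixture $J_x=\frac12(E_{\arccos x}+E_{-\arccos x})$ satisfies $J_x(1)\mathbf e=x\mathbf e$.

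The complex span of the vectors $W(1)\mathbf e$ lies in $\mathcal V_{\mathbf C}$ and contains $\mathbf e$. It is invariant under $e^{-\iota tS}$ and $e^{-\iota t\tilde S}$ for $t>0$, hence under $S$ and $\tilde S$. It therefore equals $\mathcal V_{\mathbf C}$. The real span is the same, since the words $E_x$ supply all phases.

Choose words $P_1,\dots,P_\ell$ such that the vectors $P_j(1)\mathbf e$ form a real basis of $\mathcal V_{\mathbf C}$. Let $z_j$ be the real coordinates of $z$ in this basis. Fix a rational $b_0\in(\beta,1)$, put $b=(1-b_0)/\ell$, and choose $\varrho$ so that $|z|\le\varrho$ implies $|z_j|\le b$ for all $j$. These choices do not depend on $\epsilon$ or $\nu_0$. The mixture
$$P=b_0E_{\arg\gamma}J_{|\gamma|/b_0}+b\sum_jP_jJ_{z_j/b}$$
satisfies $P(1)\mathbf e=\gamma\mathbf e+z$.

The rational weights of $PF$ do not depend on $(\gamma,z)$. By repeating words, write $PF=\frac1m\sum_jW_j$ with $m\ge2/\epsilon$. Then $H=\frac m{m+1}PF$ satisfies (13). ∎

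Fix $\mathbf e$, $\lambda$ and $\mathcal V$ as in Lemma 5. Let $\mathcal H$ be the space of locally square integrable $\mathcal V$-valued functions with $f(\tau+\pi)=-f(\tau)$. We write
$$f=\operatorname{Re}\sum_{\nu=1,3,5,\dots}\hat f(\nu)e^{\iota\nu\tau},\qquad\|f\|^2=\sum_\nu|\hat f(\nu)|^2=\frac2\pi\int_0^\pi|f|^2.$$
Suppose that $\mu\ge0$, a positive continuous $\pi$-periodic gain $c_i$ and an input $v_i\in\mathcal H$ are given. Then (11) has exactly one solution in $\mathcal H$, namely
$$\zeta_i(\tau)=-l_{ii}\int_{-\infty}^\tau\exp\Big(-\mu(\tau-t)I-l_{ii}M_i\int_t^\tau c_i\Big)v_i(t)\,dt.\tag{14}$$
In the supremum norm, it depends continuously on $(c_i,v_i)$.

Given also a nominal value $\bar k_i>0$, put $k_i=c_i-r_i$ and define
$$\begin{aligned}\varphi_i&=\int_0^\pi\big(|M_i\zeta_i|^2-\mu k_i\big)\Big/\int_0^\pi k_i^2,\\ c_i^+(\tau)&=r_i(\tau)+\bar k_i+\int_0^\tau\big(|M_i\zeta_i|^2-\mu k_i-\varphi_ik_i^2\big).\end{aligned}\tag{15}$$
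This choice of $\varphi_i$ makes $c_i^+$ $\pi$-periodic. If $c_i^+=c_i$, then (12) holds.

The next lemma describes the amplifying follower. We omit its index.

**Lemma 6.** *Consider a follower with design $Q$ and one neighbor, and let $\bar\varphi>0$. There are constants $a,\bar k,\sigma_0,C_1>0$ and $\beta\in(0,1)$, a nonempty compact convex set $\mathcal C$ of positive continuous $\pi$-periodic functions, and a continuous map $\Lambda:\mathcal C\to\mathbf C$ with $\operatorname{Re}\Lambda\ge1/\beta$, such that the following holds. If*
$$c\in\mathcal C,\qquad v=a(\mathbf e\cos\tau+\psi),\qquad\psi\in\mathcal H,\quad\|\psi\|\le\sigma_0,\qquad0\le\mu\le\sigma_0,$$
*then $c^+\in\mathcal C$, $k>0$ and $0<\varphi<\bar\varphi$. Moreover, $u$ lies in a fixed compact subset of $\mathcal H$, and*
$$|\hat u(1)/a-\Lambda(c)\mathbf e|\le C_1(\|\psi\|+\mu).\tag{16}$$

**Proof.** For small $\eta>0$, put $\bar k=\lambda\eta^{-2}$ and $a=2\lambda^{3/2}\eta^{-5/2}$. Let $\mathcal C_0$ be the set of continuous $\pi$-periodic functions $c$ with
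$$\sup_\tau|c/\bar k-1-\eta\sin2\tau|\le\eta^{5/4}.$$
The following estimates, as $\eta\to0$, are uniform over $\mathcal C_0$.

First let $\psi=0$ and $\mu=0$. Then $\zeta=-a\eta^2w\,\mathbf e$ for a scalar function $w$, and
$$\eta^2w'+(c/\bar k)w=\cos\tau,\qquad u=a(\cos\tau-\eta^2w')\mathbf e.$$
The function $w_0=(1-\eta\sin2\tau)\cos\tau$ solves this differential equation with residual $O(\eta^{5/4})$. Evaluating the equation for $w-w_0$ at its extrema gives $\sup|w-w_0|=O(\eta^{5/4})$. Since $w_0=\cos\tau-\frac\eta2(\sin\tau+\sin3\tau)$, we get
$$\hat w(1)=1+\tfrac12\iota\eta+O(\eta^{5/4}).$$
Hence $\hat u(1)=a\Lambda(c)\mathbf e$, where
$$\Lambda(c)=1-\iota\eta^2\hat w(1),\qquad\operatorname{Re}\Lambda(c)=1+\tfrac12\eta^3+O(\eta^{13/4}).$$
For small $\eta$, we may take $1/\beta=1+\eta^3/4$.

Next,
$$|M\zeta|^2/\bar k=4\eta w^2=2\eta(1+\cos2\tau)+O(\eta^2),\qquad r/\bar k=2\kappa\eta^{3/2}|w|.$$
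Thus $k/\bar k=1+O(\eta)$, and (15) gives
$$\varphi\bar k=2\eta+O(\eta^2),\qquad c^+/\bar k=1+\eta\sin2\tau+O(\eta^{3/2}).$$
Fix $\eta$ so small that $c^+\in\mathcal C_0$, $k>0$ and $0<\varphi<\bar\varphi$ all hold with uniform margins.

Now allow $\|\psi\|\le1$ and $0\le\mu\le1$. By (14), $\zeta$ changes by at most $C(\|\psi\|+\mu)$ in the supremum norm, uniformly over $\mathcal C_0$. This proves (16). It also shows that the three properties above persist when $\sigma_0$ is small.

Finally, $\sup|\zeta|$ and $\|\zeta'\|$ are uniformly bounded. Since $[r]\le C[\zeta]\le C\|\zeta'\|$, we have $[c^+]\le C_2$ for some constant $C_2$. Take $\mathcal C=\{c\in\mathcal C_0:[c]\le C_2\}$. For $c\in\mathcal C$, the output $u=-cM\zeta$ has uniformly bounded $\sup|u|$ and $[u]$, which gives the compactness. ∎

**Lemma 7.** *For every $\kappa\ge0$ and $\bar\varphi>0$, there are a graph satisfying Assumption 1, designs $Q_i\in\{Q,\tilde Q\}$, coefficients $\varphi_i\in(0,\bar\varphi)$ and $\mu>0$ such that (11), (12) have a $2\pi$-periodic solution with all $k_i>0$ and $\zeta\not\equiv0$.*

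**Proof.** *Step 1: the constants.* Apply Lemma 6, and let $\varrho$ correspond to its $\beta$ in Lemma 5. Choose $\sigma\in(0,\sigma_0]$ with $C_1\sigma\le\frac14\min\{\varrho,1\}$.

By compactness, there are $C_3$ and $\nu_0$ such that every output in Lemma 6 has norm at most $aC_3$, and its harmonics above $\nu_0$ have total norm at most $a\sigma/4$. Take the words $W_1,\dots,W_m$ of Lemma 5 for this $\nu_0$ and $\epsilon=\frac14\min\{\varrho,\sigma/C_3\}$.

Let $1/h$ be a large integer, and put $\mu=h^4$.

*Step 2: the graph.* It consists of $m$ directed cycles with the common edge $N\to1$, together with one edge from the leader.

- Follower $1$ is the follower of Lemma 6. Its only neighbor is follower $N$.
- For each word $W_j$, a directed path of new followers starts from follower $1$. Reading the word from right to left, each factor contributes $1/h$ consecutive followers. Their design is $Q$ or $\tilde Q$ according as the factor contains $S$ or $\tilde S$. Their nominal value is $\bar k_i=1/(ht)$, where $t$ is the length of the factor.
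- Follower $N$ has design $Q$ and nominal value $\bar k_N=1/h$. Its $m+1$ neighbors are the leader and the last followers of the $m$ paths.

The graph satisfies Assumption 1 and does not depend on $(\gamma,z)$.

*Step 3: the open loop.* Let $\Omega$ be the closed convex set of tuples $(c_1,z,\psi,\Delta_2,\dots,\Delta_N)$ such that

- $c_1\in\mathcal C$;
- $z\in\mathcal V_{\mathbf C}$ and $|z|\le\varrho$;
- $\psi\in\mathcal H$, $\hat\psi(1)=0$ and $\|\psi\|\le\sigma$;
- each $\Delta_i$ is real and $\pi$-periodic, with $\sup|\Delta_i|\le h^{1/4}$ and $[\Delta_i]\le1/h$.

We use the supremum norm for $c_1$ and the $\Delta_i$.

Given a tuple in $\Omega$, put $\gamma=1/\Lambda(c_1)$. Then $(\gamma,z)$ is admissible in Lemma 5 and determines the nominal values. Put $c_i=\bar k_i+\Delta_i$ for $i\ge2$. Replace the input of follower $1$ by $v_1=a(\mathbf e\cos\tau+\psi)$, and solve (11) successively along the paths. The estimates below, as $h\to0$, are uniform over $\Omega$ and over $i\ge2$.

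Let $\Phi_i$ be the Fourier multiplier
$$\Phi_i(\nu)=\Big(I+\frac{\iota\nu}{l_{ii}\bar k_i}M_i^{-1}\Big)^{-1},\qquad|\Phi_i(\nu)|\le1.$$
With $\tilde u_i=-\bar k_iM_i\zeta_i$, equation (11) becomes
$$\tilde u_i=\Phi_i\Big(v_i-\bar k_i^{-1}\big(\Delta_iI+\mu l_{ii}^{-1}M_i^{-1}\big)\tilde u_i\Big),\qquad u_i=(1+\Delta_i/\bar k_i)\tilde u_i.$$
Since $\bar k_i$ is of order $1/h$, it follows that
$$\|u_i-\Phi_iv_i\|\le Ch^{5/4}\|v_i\|.\tag{17}$$
Each path has $O(1/h)$ followers. Hence all $\|u_i\|$ are $O(1)$. Moreover, replacing every follower $i\ge2$ by its multiplier $\Phi_i$ changes each output by $O(h^{1/4})$ in $\mathcal H$.

After this replacement, the map from $u_1$ to $u_N$ is a multiplier of norm at most one at every frequency. It converges to $H(\nu)$ for $\nu\le\nu_0$, because $\Phi_N(\nu)\to I$ and $(I+\iota\nu htS)^{-1/h}\to e^{-\iota\nu tS}$, and likewise for $\tilde S$. Therefore
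$$\hat u_N(\nu)=H(\nu)\hat u_1(\nu)+o(1),\qquad\nu\le\nu_0,\tag{18}$$
and the harmonics of $u_N$ above $\nu_0$ have norm at most $a\sigma/4+o(1)$.

*Step 4: a self-map of $\Omega$.* Define $c_1^+$ and $\Delta_i^+=c_i^+-\bar k_i$ by (15). Let $\psi^+$ be $u_N/a$ with its first harmonic removed, and put
$$z^+=z-\gamma\big(\hat u_N(1)/a-\mathbf e\big).$$
Lemma 6 gives $c_1^+\in\mathcal C$. By (13), (16), (18) and $\gamma\Lambda(c_1)=1$, we have, for small $h$,
$$\|\psi^+\|\le\epsilon C_3+\sigma/4+o(1)\le\sigma,\qquad|z^+|\le\epsilon+C_1\sigma+o(1)\le\varrho.$$

For $i\ge2$, equation (11) gives $\|\zeta_i\|=O(h)$ and $\|\zeta_i'\|=O(1)$. Each coordinate of $\zeta_i$ has a zero in $[0,\pi]$, so
$$\sup|\zeta_i|^2\le C\|\zeta_i\|\,\|\zeta_i'\|=O(h).$$
Thus $\sup r_i=O(h^{1/2})$, $[r_i]=O(1)$ and $k_i=\bar k_i+o(1)>0$. By (15), $\varphi_i=O(h^4)$, and the integrand in $c_i^+$ is $O(h)$. Consequently, $\sup|\Delta_i^+|=O(h^{1/2})$ and $[\Delta_i^+]=O(1)$.

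For small $h$, we have therefore defined a continuous map of $\Omega$ into itself. For fixed $h$, the function $u_N=-c_NM\zeta_N$ has uniformly bounded $\sup|u_N|$ and $[u_N]$, so $\psi^+$ stays in a compact set. The other components also range over compact sets. Lemma 2 gives a fixed point.

*Step 5: closing the loop.* At the fixed point, $z^+=z$ gives $\hat u_N(1)=a\mathbf e$. Together with $\psi^+=\psi$, this gives $u_N=v_1$. Thus (11) holds on the whole graph. Since $c_i^+=c_i$ for every $i$, equation (12) holds as well.

It remains to show that $\varphi_i>0$ for $i\ge2$. By (16), $|\hat u_1(1)|\ge\frac34a-o(1)$. The singular values of $\Phi_i(1)$ are at least $1-Ch^2$. Hence (17) gives $\|u_i\|\ge a/2$ along all paths, while $\|u_N\|\ge a$. It follows that
$$\int_0^\pi|M_i\zeta_i|^2=\int_0^\pi\frac{|u_i|^2}{c_i^2}\ge\frac{h^2}C,\qquad\mu\int_0^\pi k_i=O(h^3).$$
For small $h$, (15) yields $0<\varphi_i<\bar\varphi$. ∎

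**Proof of Theorem 2.** Take the network of Lemma 7, and denote its periodic solution by $(\zeta^*,k^*)$.

*(i).* Put
$$R=e^{\mu\tau},\qquad t=\frac{e^{-\mu\tau_0}-e^{-\mu\tau}}\mu,\qquad\xi_i=R\,\Xi_i,\qquad d_i=Rk_i.$$
Without disturbances, (3) and (4) become
$$\begin{aligned}\Xi_i'&=-\mu\Xi_i+R^{-1}A\Xi_i-B\sum_jl_{ij}\Big(k_j+R^{-1}\rho\big(R^2\,\Xi_j^TQ_j^{-1}\Xi_j\big)\Big)B^TQ_j^{-1}\Xi_j,\\ k_i'&=-\mu k_i-\varphi_i(k_i-R^{-1})^2+|B^TQ_i^{-1}\Xi_i|^2.\end{aligned}$$
By (10), $R^{-1}\rho(R^2s)=\kappa\sqrt s+O(R^{2\theta-1})$, uniformly for bounded $s\ge0$. This system is thus an $O(e^{-(1-2\theta)\mu\tau})$ perturbation of an autonomous one. The autonomous system is $C^1$, because $\Xi\mapsto(\Xi^TQ_j^{-1}\Xi)^{1/2}\,\Xi$ is $C^1$. For $\Xi_i=B\zeta_i$, it reduces to (11), (12).

Lemma 4 gives a solution with $\Xi_i-B\zeta_i^*\to0$ and $k_i-k_i^*\to0$. The periodic vector $\zeta^*$ never vanishes, since it is a nontrivial solution of the linear system (11). After increasing $\tau_0$, we may assume that $|\Xi|$ and all $k_i$ stay between positive constants, and that $Rk_i\ge1$. With $t^*=e^{-\mu\tau_0}/\mu$, we have $t^*-t=1/(\mu R)$. This proves (i).

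*(ii).* Given an initial state, choose a point $(\xi^\circ,d^\circ)$ on the escaping solution with $d_i^\circ>d_i(0)+1$ for all $i$. Since $L_1$ is invertible, every $C^1$ path $\xi(t)$ on $[0,1]$ starting at $\xi(0)$ is generated by bounded disturbances. Indeed, (3) determines $d$ and $u$, and (4) then determines $\bar\omega$.

For each $i$, choose a path from $\xi_i(0)$ to $\xi_i^\circ$ with $\int_0^1|y_i|^2\le1$, and add to it $b_it(1-t)B\mathbf e$. For $b_i=0$, we have $d_i(1)<d_i^\circ$. As $b_i\to\infty$, equation (3) gives $d_i(t)\to\infty$ for every $t\in(0,1)$. Since $\frac d{dt}d_i^{-1}\le\varphi_i$, also $d_i(1)\to\infty$. By continuity, some $b_i$ gives $d_i(1)=d_i^\circ$.

With these choices, the state reaches $(\xi^\circ,d^\circ)$ at time $1$. It then follows the escaping solution. ∎

Combining the two theorems gives the exact threshold.

**Corollary 1.** *Let $q=2$ and $\rho(s)=\kappa s^\theta$, where $\kappa>0$ and $\theta\ge0$. Let $\mathcal Q$ be a nonempty set of positive definite solutions of (2). The following are equivalent:*

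1. *The closed loop is UUB under Assumptions 1 and 2 for every graph, all designs $Q_i\in\mathcal Q$ and all coefficients $\varphi_i>0$.*
2. *Either $\theta>1/2$, or the matrices $B^TQ^{-1}B$, $Q\in\mathcal Q$, commute pairwise.*

**Proof.** Statement 2 implies statement 1 by Theorem 1(a) and (b). If statement 2 fails, then $\rho$ has the form (10) and $\mathcal Q$ contains a pair satisfying (9). Theorem 2 then shows that statement 1 fails. ∎

**Remark 3.** The map $Q\mapsto B^TQ^{-1}B$ is open into the symmetric matrices. Hence, for $p\ge2$, every neighborhood of a solution of (2) contains a pair satisfying (9). The same is true for the stronger LMI of [4]. Thus no positive tolerance on the mismatch between designs, chosen independently of the graph, lowers the threshold. For $\rho\equiv0$, Theorems 1(c) and 2 also show that $q=2$ is the smallest leakage power $q\ge1$ at which escape can occur.

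**Remark 4.** Several ideas in the construction are borrowed from other fields. Selecting a frequency by delays with misaligned axes is the principle of Šolc's birefringent filter [12]. Lie brackets are used to act differently on different frequencies in ensemble control [13]. The change of variables is the usual similarity transformation for blow-up problems [14], and $\Lambda$ is a describing function.

## 5 Example

Consider second-order integrators in the plane, with $A=A_0\otimes I_2$ and $B=B_0\otimes I_2$. Let
$$A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B_0=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q_0=\frac18\begin{bmatrix}2&-3\\-3&6\end{bmatrix}.$$
Then $A_0Q_0+Q_0A_0^T+2Q_0-2B_0B_0^T=\operatorname{diag}(-\frac14,-\frac12)$. For $0<\delta<1$, take $Q=Q_0\otimes\Sigma$ and $\tilde Q=Q_0\otimes\tilde\Sigma$, where
$$\Sigma=I_2-\delta\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\tilde\Sigma=I_2-\frac\delta2\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
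Since $\Sigma$ and $\tilde\Sigma$ are positive definite and at most $I_2$, both designs satisfy the LMI of [4] with $\varepsilon=2$. They differ only by a $45^\circ$ rotation of the plane, and they coincide in the limit $\delta\to0$. Here $S=\frac3{16}\Sigma$ and $\tilde S=\frac3{16}\tilde\Sigma$ do not commute. In Lemma 5 one finds $Z=(3\delta/32)^2\operatorname{diag}(-1,1)$, so $\mathbf e$ may be either coordinate vector.

Let $q=2$. If all followers use $Q$, every leader-rooted network is UUB with $\rho\equiv0$. If both designs are allowed, every such network is UUB with $\rho(s)=s^{0.51}$. On the other hand, for every $\delta\in(0,1)$ and every $\kappa\ge0$, the function $\rho(s)=\kappa\sqrt s$ permits finite escape for some graph, assignment of the two designs and small leakage coefficients.

## 6 Conclusion

We have determined when the robust adaptive protocol with quadratic leakage needs its additive gain. The gain is unnecessary when the matrices $B^TQ_i^{-1}B$ commute. Otherwise, a power $\kappa s_i^\theta$ guarantees ultimate boundedness for all leader-rooted graphs, assignments of designs and leakage coefficients exactly when $\theta>1/2$.

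The counterexample uses leakage coefficients that are selected by the construction and differ between followers. We have not bounded its size or shown that an open set of initial states escapes. Whether escape can occur with one common leakage coefficient remains open.
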